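# The Worst-Case Tolerance of Noise-Injected MMD Flow to Target Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional MMD Flow moves $M$ particles for $R$ noisy steps toward an estimated kernel mean embedding. Its guarantee relies on a gradient-dominance condition along the estimated-target trajectory. We ask how accurate the embedding must be once this condition is dropped. For a constant step size and noise level proportional to $r^{-\alpha}$, $0<\alpha<1/2$, we identify a threshold of order $M^{-1/2}R^{-1-\alpha}$.

Well below the threshold, the sampler can be coupled with the true-target sampler so that, with high probability, their time-averaged MMD is of the order of the target error. This needs only a regularity condition on the kernel, which every smooth translation-invariant kernel satisfies. Well above the threshold, provided $\log M\le R^{1/8}$, we construct a kernel satisfying the same condition for which the true-target error decays geometrically while the perturbed sampler keeps a constant error. This kernel depends on the budgets and is not translation invariant.

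## 1 Introduction

An interventional distribution can be sampled in two stages: estimate its kernel mean embedding from observational data, then transport particles toward the estimate. Bozkurt et al. (2026) develop this approach as Interventional MMD Flow (IMMD-Flow). Their first stage is doubly robust, and their second is the noise-injected particle descent of Arbel et al. (2019). They show that the samples inherit the rate of the first stage up to a logarithmic factor.

That conclusion assumes a noisy gradient-dominance inequality at every configuration visited under the *estimated* target. The assumption covers two separate matters: whether the flow would succeed with the true target, and whether estimation error changes the outcome. We study the second. The objective is nonconvex, so the usual Grönwall argument tolerates only an error that is exponentially small in the number of steps.

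Injected noise changes this. The update reads the witness gradient at random locations, so two nearby runs can be made to read it at exactly the same locations. The curvature responsible for exponential separation then cancels. The cost of this coupling grows with the number of particles, and we show that in the worst case the cost is unavoidable.

Our contributions are the following.

(i) For kernels with a bounded smoothing defect, including the RBF and inverse multiquadric kernels, a target error $o(M^{-1/2}R^{-1-\alpha})$ is amplified by only a constant factor at a typical iteration. No convexity, gradient dominance or convergence is assumed.

(ii) When $\log M\le R^{1/8}$, this threshold is optimal over that class of kernels, up to a constant factor.

(iii) For a target of accuracy $n^{-s}$, guarantees therefore transfer from the true target when $MR^{2+2\alpha}\ll n^{2s}$. They can fail when $MR^{2+2\alpha}\gg n^{2s}$ and $\log M\ll R^{1/8}$. For $\alpha>4/9$, failure can occur at the exact budgets prescribed by Bozkurt et al.

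Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds, and Section 5 draws the statistical consequences. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Problem Statement

**Estimated target.** Let $Q^\pi$ be the interventional law on $\mathbb R^d$. Let $k$ be a kernel with feature map $\varphi:\mathbb R^d\to\mathcal H$, and write $\mu_Q=\int\varphi\,dQ$ and $\chi=\mu_{Q^\pi}$. Given observations $(X_i,A_i,Z_i)$, a conditional embedding estimate $\widehat m$ and a density-ratio estimate $\widehat w$, the doubly robust target is

$$
\widehat h=\frac1n\sum_{i=1}^n\Big[\int\widehat m(a,X_i)\,\pi(da\mid X_i)+\widehat w(A_i,X_i)\{\varphi(Z_i)-\widehat m(A_i,X_i)\}\Big].\tag{1}
$$

It need not be the embedding of a probability measure.

**Particle dynamics.** For a target $h\in\mathcal H$, let $Q_r^h$ be the empirical law of $M$ particles evolving by

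$$
W_j^{(r)}=Z_j^{(r)}+\beta_rU_j^{(r)},\qquad
Z_j^{(r+1)}=Z_j^{(r)}-\tau\,D\varphi(W_j^{(r)})^*(\mu_{Q_r^h}-h).\tag{2}
$$

The $U_j^{(r)}$ are independent standard Gaussian vectors. This is the smooth-kernel update of IMMD-Flow. We call $W_j^{(r)}$ a *query*, and we call the run with $h=\chi$ the *oracle*.

We allow any Hilbert feature space. Projecting $h$ onto the closed span of the features, which is a copy of the RKHS, leaves (2) unchanged and does not increase $\|h-\chi\|$.

**Assumption 2.1 (Smooth dynamics).** The map $\varphi$ is twice continuously differentiable, and it and its first two derivatives are bounded in norm by $\kappa\ge1$. Moreover, $0<\tau\kappa^2\le1/4$ and $\beta_r=c_\beta(r+1)^{-\alpha}$, with $0<c_\beta\le1$ and $0<\alpha<1/2$.

For $\alpha>0$, this is implied by Assumption 5.1 of Bozkurt et al. We do not use their gradient-dominance Assumption 5.2. Our results are expressed through

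$$
\varepsilon_*=\varepsilon_*(M,R):=\frac{c_\beta}{\sqrt{\tau M}\,R^{1+\alpha}}.\tag{TOL}
$$

## 3 Stability Below the Threshold

### 3.1 Smoothing defect

In (2), the residual is computed at the particles and the gradient at the queries. The following quantity measures this mismatch. It depends only on the kernel and the schedule.

**Definition 3.1 (Smoothing defect).** For each $r$, choose a self-adjoint operator $\mathsf T_r$ on $\mathcal H$ with $\frac12I\preceq\mathsf T_r\preceq I$. Set

$$
\omega_r=\sup_z\big\|\mathbb E\,D\varphi(z+\beta_rU)-\mathsf T_rD\varphi(z)\big\|_{\rm op},\qquad
\Omega_R=\tau\sum_{r<R}\omega_r^2 .
$$

**Lemma 3.2 (Kernels with bounded defect).** Under Assumption 2.1:

(a) If $\varphi$ has a continuous third derivative bounded by $\kappa_3$, one may take $\omega_r\le\kappa_3d\beta_r^2/2$. Hence $\sup_R\Omega_R<\infty$ when $\alpha>1/4$.

(b) If $k$ is translation invariant and infinitely differentiable, one may take $\sup_R\Omega_R<\infty$ for every $\alpha>0$.

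### 3.2 Propagation of target error

**Theorem 3.3 (Polynomial stability).** Under Assumption 2.1, let $h,\widetilde h\in\mathcal H$, and put $\varepsilon=\|\widetilde h-h\|$ and $\Gamma=\exp(3/2+6\Omega_R)$. For any common initial particles, there are a coupling of the two runs and an event $\mathcal G$ such that

$$
\Pr(\mathcal G^c)\le3\sqrt\Gamma\,\frac{\varepsilon}{\varepsilon_*},\qquad
\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1R\sum_{r<R}\operatorname{MMD}_k^2(Q_r^{\widetilde h},Q_r^h)\Big]\le50\,\Gamma\varepsilon^2 .
$$

In addition, $\mathbb E[\mathbf 1_{\mathcal G}W_2^2(Q_r^{\widetilde h},Q_r^h)]\le6\Gamma\tau r\varepsilon^2$ for every $r\le R$.

The proof is in Appendix B. For bounded $\Omega_R$, the budgets enter the MMD statement only through the probability that the coupling fails. The theorem does not assert that the oracle converges. It says that the estimated-target run reproduces what the oracle does.

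## 4 Failure Above the Threshold

### 4.1 A matching construction

**Theorem 4.1 (Sharpness).** Fix $\tau,c_\beta>0$ and $\alpha\in(0,1/2)$. There are constants $c,C,R_0>0$ with the following property. Suppose that

$$
R\ge R_0,\qquad \log M\le R^{1/8},\qquad \varepsilon_*(M,R)\le\varepsilon\le R^{-1/2}.
$$

Then there are a smooth map $\varphi:\mathbb R^3\to\mathbb R^7$, points $z_0,z^*$ and a unit vector $u$, with $\|\varphi\|\le1/2$ and $\|D^j\varphi\|\le CR^{-5j/28}$ for $j=1,2,3$, such that the following holds. Let $Q^\pi=\delta_{z^*}$ and start all particles at $z_0$.

(a) With probability at least $1-C\varepsilon_*/\varepsilon$,
$$\operatorname{MMD}_k(Q_r^\chi,Q^\pi)\le2e^{-r/R}\quad\text{for all }r\ge R.$$

(b) For each $\widetilde h=\chi-\varepsilon'u$ with $\varepsilon\le\varepsilon'\le R^{-1/2}$, with probability at least $1-C\varepsilon_*/\varepsilon$,
$$\operatorname{MMD}_k(Q_r^{\widetilde h},Q^\pi)\ge c\quad\text{for all }r\ge R.$$

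On any prescribed finite horizon, the kernel can also be made characteristic, at the cost of an arbitrarily small additive change in the bounds on the errors, on $\varphi$ and on its derivatives.

For large $R$, this kernel satisfies the bounds of Assumption 2.1 with $\kappa=1$. By Lemma 3.2(a), it has $\Omega_{R'}=o(1)$ for $R'=o(R^{15/14})$. Theorem 3.3 thus applies to it at any fixed multiple of $R$, so the two theorems locate the same threshold.

Some upper limit on $M$ is necessary. For bounded targets, Grönwall's inequality tolerates an error $e^{-CR}$ whatever the number of particles.

**The mechanism.** Consider a cloud of particles on a saddle. Each particle is pushed to one side by its own noise, so the cloud splits, and a small bias only changes the proportions. To obtain the factor $M^{-1/2}$, the whole cloud must follow its mean, whose noise is $\sqrt M$ times smaller.

We arrange this with a "clock" coordinate that slides down a slope and makes the curvature in the other two coordinates oscillate. The oscillation contracts differences between particles. A linear feature, which acts only on the mean, cancels this stabilization for the mean. The cloud then stays together while its mean amplifies the target error. Appendix C gives the construction.

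### 4.2 The role of the noise

Neither the noise nor the factor involving $\Omega_R$ can be removed from Theorem 3.3.

**Proposition 4.2 (Exponentially small tolerance).** Let $\tau\le1/4$ and $d=1$. In each case below there is $c>0$ such that the statement holds for all large $R$.

(a) Let $c_\beta=0$ and let $k$ be the unit-bandwidth RBF kernel. There are a two-point law $Q^\pi$, a starting point and a target with $\|\widetilde h-\chi\|\le e^{-cR}$ such that, for every $M$, the oracle error at step $R$ is at most $1/50$ and the perturbed error is at least $1/2$.

(b) Let $0<\alpha<1/4$, $0<c_\beta\le1/2$ and $M=1$. There is a feature map, bounded by one together with its first three derivatives, for which the oracle error is identically zero. Yet a target error $\exp(-cR^{1-4\alpha})$ produces an error of at least $cR^{-3\alpha}$ at some step $r\le R$, with probability tending to one.

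Part (a) is the familiar sensitivity of gradient descent near a separatrix, and is included for comparison. Part (b) shows that the exponent $1/4$ in Lemma 3.2(a) marks a real change in behaviour.

## 5 Statistical Guarantees

Fix $\kappa,\tau,c_\beta,\alpha$ and $s\in(0,1/2]$, and let $R_n\to\infty$. Call a sequence of kernels *admissible* if it satisfies Assumption 2.1 and $\sup_n\Omega_{R_n}<\infty$. Let $I_n$ be an independent uniform index in $\{\lfloor R_n/2\rfloor,\dots,R_n-1\}$. The update noise is independent of the data, but the initial particles may depend on them.

**Corollary 5.1 (Transfer from the oracle).**

(a) Suppose the kernels are admissible, $\|\widehat h-\chi\|=O_p(n^{-s})$ and $M_nR_n^{2+2\alpha}=o(n^{2s})$. If the oracle error at step $I_n$ is $O_p(\varrho_n)$, then
$$\operatorname{MMD}_k(Q_{I_n}^{\widehat h},Q^\pi)=O_p(\varrho_n+n^{-s}).$$
The same implication holds at step $R_n$, with $\sqrt{R_n}\,n^{-s}$ in place of $n^{-s}$.

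(b) Suppose $M_nR_n^{2+2\alpha}/n^{2s}\to\infty$ and $\log M_n=o(R_n^{1/8})$. There is a sequence of causal models, admissible characteristic kernels and deterministic nuisance estimates, each with error $O(n^{-s/2})$, such that $\|\widehat h-\chi\|=O_p(n^{-s})$ and the following holds uniformly over $\lfloor R_n/2\rfloor\le r\le R_n$. The oracle error is $o_p(1)$, whereas
$$\operatorname{MMD}_k(Q_r^{\widehat h},Q^\pi)\ge c>0$$
with probability tending to one.

(c) Let $\alpha>4/9$, and take the budgets of Corollary 5.6 of Bozkurt et al.,
$$R_n\asymp(\log n)^{1/(1-2\alpha)},\qquad M_n=\lceil n^{2s}\log\log n\rceil .$$
Then (b) holds with oracle error $O_p(1/n)$.

Part (c) does not contradict their corollary, which assumes gradient dominance along the estimated trajectory. It shows that, for a guarantee uniform over kernels, convergence of the oracle cannot replace that assumption at their budgets. By part (a), it can once $M_n$ is divided by a suitable power of $\log n$.

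## 6 Conclusion

Noise injection gives MMD flow a polynomial tolerance to target error, with no assumption on the optimization landscape. Over kernels with bounded smoothing defect, and for $\log M\le R^{1/8}$, the worst-case tolerance has exact order $M^{-1/2}R^{-1-\alpha}$.

The lower bound uses a kernel built for the given budgets. We have not determined whether the factor $M^{-1/2}$ is needed for a fixed RBF kernel. Our results also do not cover Riesz kernels or adaptive optimizers.

## Appendix A: Discussion of Related Work

**MMD flows with estimated targets.** Arbel et al. (2019) introduced the noise injection in (2). They bounded the effect of a sampled target with a factor exponential in the horizon. Chen et al. (2025) obtained finite-particle bounds under gradient dominance. The closest result to ours is Theorem 5.3 of Bozkurt et al. (2026), which extends that analysis to signed targets with amplification $O(R^\alpha)$. Other convergence analyses use special kernels (Chizat et al., 2026) or regularized flows with a source condition (Tian et al., 2026). Theorem 3.3 imposes no condition on either trajectory.

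**Stability of noise-free particle systems.** Gradient descent on a shallow network has the same form as noise-free MMD descent. Glasgow, Wu and Bruna (2025) obtain polynomial bounds under conditions on local Hessians. Glasgow and Bruna (2026) obtain them when the mean-field loss decays faster than $t^{-2}$. The preprint arXiv:2612.44103 exhibits exponentially different width requirements for noise-free dynamics. Our energy estimate, like the analysis of Glasgow, Wu and Bruna, uses the positive semidefinite interaction term. They also observe that this term can combine harmfully with local Hessians, and our lower bound exploits an effect of this kind.

**Sources of the techniques.** Absorbing the difference between two trajectories into a shift of Gaussian noise is a standard device in asymptotic coupling (Hairer et al., 2011) and in privacy analysis (Feldman et al., 2018). Here the shift makes the queries agree while the particles remain distinct. Stabilization by oscillating coefficients is the principle of vibrational control (Meerkov, 1980).

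**Doubly robust estimation and generation.** Jin and Syrgkanis (2025) show that product rates are optimal for structure-agnostic treatment-effect estimation. Luedtke and Fukumizu (2025) give doubly robust guarantees for generative empirical risk minimizers. Our lower bound concerns the transport stage. It is not an information-theoretic limit on all samplers.

## Appendix B: Proofs of the Stability Results

**Proof of Lemma 3.2.** For (a), take $\mathsf T_r=I$ and expand $D\varphi(z+\beta_rU)$ to first order. The linear term has mean zero, and the remainder has mean norm at most $\kappa_3d\beta_r^2/2$.

For (b), let $\Lambda$ be the spectral measure of $k$. Smoothness makes all its moments finite. Identify $\mathcal H$ with the Hermitian functions in $L^2(\Lambda)$, so that $\varphi(z)(\xi)=e^{i\xi\cdot z}$. Gaussian averaging acts as multiplication by $e^{-\beta_r^2|\xi|^2/2}$.

Let $\mathsf T_r$ multiply by the maximum of this function and $1/2$. The two multipliers agree for $|\xi|\le1/\beta_r$. Hence, for every $m$,

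$$
\omega_r^2\le\int_{|\xi|>1/\beta_r}|\xi|^2\,d\Lambda\le\beta_r^{m}\int|\xi|^{m+2}\,d\Lambda .
$$

Choose $m>1/\alpha$. ∎

**Proof of Theorem 3.3.** Given any sequence of queries, the second formula in (2) defines two particle sequences from the common initialization: $Z^{(r)}$ with target $h$, and $\widetilde Z^{(r)}$ with target $\widetilde h$. Both are functions of the queries before step $r$.

Let $\mathbb P$ be the law under which the queries at step $r$ are conditionally $\mathcal N(Z^{(r)},\beta_r^2I)$. Define $\widetilde{\mathbb P}$ in the same way with centre $\widetilde Z^{(r)}$. Then $Z$ under $\mathbb P$ and $\widetilde Z$ under $\widetilde{\mathbb P}$ are the two samplers.

*Step 1: an energy estimate under $\mathbb P$.* Write

$$
\Delta_j=\widetilde Z_j-Z_j,\qquad
\|\Delta\|^2=\frac1M\sum_j|\Delta_j|^2,\qquad
q=\frac1M\sum_j\{\varphi(\widetilde Z_j)-\varphi(Z_j)\}-(\widetilde h-h).
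$$

Since the queries are shared, $\Delta_j^{(r+1)}=\Delta_j^{(r)}-\tau D\varphi(W_j^{(r)})^*q_r$. Let $\mathbb E_r$ denote expectation given the past. Taylor's theorem and Definition 3.1 give

$$
\frac1M\sum_j\mathbb E_r[D\varphi(W_j)]\Delta_j=\mathsf T_rq+v,\qquad
\|v\|\le\varepsilon+\omega_r\|\Delta\|+\tfrac\kappa2\|\Delta\|^2 .
$$

We use $\langle\mathsf T_rq,q\rangle\ge\|q\|^2/2$, $\tau\kappa^2\le1/4$ and $2\|v\|\|q\|\le\|q\|^2/2+2\|v\|^2$ to obtain

$$
\mathbb E_r\|\Delta^{(r+1)}\|^2\le\|\Delta\|^2-\frac\tau4\|q\|^2+6\tau\Big(\varepsilon^2+\omega_r^2\|\Delta\|^2+\frac{\kappa^2}4\|\Delta\|^4\Big).
$$

Let $r_*$ be the first $r$ with $\|\Delta^{(r)}\|^2>1/(\tau\kappa^2R)$. Before $r_*$, the quartic term is at most $3\|\Delta\|^2/(2R)$. Iterating gives, for $r\le R$,

$$
\mathbb E\|\Delta^{(r\wedge r_*)}\|^2+\frac\tau4\,\mathbb E\sum_{l<r\wedge r_*}\|q_l\|^2\le6\Gamma\tau r\varepsilon^2 .\tag{3}
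$$

Put $x=\sqrt\Gamma\,\varepsilon/\varepsilon_*$. By Markov's inequality, $\mathbb P(r_*\le R)\le6\Gamma(\tau\kappa R\varepsilon)^2\le3x^2/2$.

*Step 2: comparison of the query laws.* Let $\mathbb P'$ centre the queries at $\widetilde Z^{(r)}$ for $r<r_*$ and at $Z^{(r)}$ afterwards. The chain rule for relative entropy and (3) give

$$
\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{r<R}\frac{M\,\mathbb E[\mathbf 1_{r<r_*}\|\Delta^{(r)}\|^2]}{2\beta_r^2}\le\frac32x^2 .
$$

By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb P')\le x$. The laws $\mathbb P'$ and $\widetilde{\mathbb P}$ agree on $\{r_*>R\}$. Hence every event $E$ satisfies

$$
\mathbb P(E)\le\mathbb P'(E\cap\{r_*>R\})+x+\tfrac32x^2\le\widetilde{\mathbb P}(E)+x+\tfrac32x^2 .
$$

*Step 3: the coupling.* Couple $\mathbb P$ and $\widetilde{\mathbb P}$ maximally. Let $\mathcal G$ be the event that all queries agree and $r_*>R$. Then $\Pr(\mathcal G^c)\le\min\{1,x+3x^2\}\le3x$.

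On $\mathcal G$, the squared Wasserstein distance between the two clouds is at most $\|\Delta^{(r)}\|^2$, and their squared MMD is at most $2\|q_r\|^2+2\varepsilon^2$. Both conclusions follow from (3). ∎

## Appendix C: Proof of Theorem 4.1

### C.1 An oscillating stabilizer

**Lemma C.1.** There is a smooth, $1$-periodic, symmetric $2\times2$ matrix function $S$ that vanishes near the integers and has $S_{11}\equiv0$, together with a smooth, $1$-periodic, positive definite $P$, such that $P'+SP+PS=-I$.

*Proof.* Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $E=\operatorname{diag}(0,1)$ and $D_b=\operatorname{diag}(1,b)$. Within one period, let $S$ consist of five disjoint smooth pulses proportional to $E,J,E,J,E$. Choose their integrals so that the period map of $v'=Sv$ is

$$
D_b\,e^{-J}D_{\coth^2 1}\,e^{J}D_b .
$$

The product of the middle three factors has upper-left entry $\cosh^21-\coth^21\,\sinh^21=0$. The period map therefore has norm below $1/2$ for small $b>0$.

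With $\Psi$ the propagator of $v'=Sv$, the integral $P(\theta)=\int_\theta^\infty\Psi(\theta',\theta)^\top\Psi(\theta',\theta)\,d\theta'$ converges and has the stated properties. ∎

### C.2 The feature map

Throughout, $R$ is large and

$$
K=R^{1/7},\qquad a=R^{1/4},\qquad\delta=R^{-1/3}.
$$

An absolute constant $N\ge100$ is fixed in Steps 1 and 2 below. Unless stated otherwise, the symbols $O(\cdot)$ and $o(\cdot)$ may depend on $N,\tau,c_\beta,\alpha$, and on nothing else.

Fix two smooth functions.

- The function $\zeta$ is nonincreasing, equals $1$ on $(-\infty,0]$ and equals $0$ on $[1,\infty)$. Write $\zeta_4(t)=\zeta(t-4)$.
- The function $\psi$ is even, with $0\le\psi''\le2$, $\psi(x)=x^2/2$ for $|x|\le1/2$, and $\psi'(x)=1$ for $x\ge1$. Thus $|x|-1\le\psi(x)\le|x|$.

Let $p^\circ(t)=t+\sqrt{t^2+200N/K}$. Define $p$ by $p=p^\circ$ on $t\le3$ and $p'=\zeta(t-3)(p^\circ)'$. Direct differentiation gives $(p^\circ)'=2(p^\circ)^2/\{(p^\circ)^2+200N/K\}$ and $0\le p^\circ(p^\circ)''\le2$. Hence, for $t\ge-2$,

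$$
\frac{40N}K\le p\le9,\qquad0\le p'\le\min\Big\{2,\frac{Kp^2}{100N}\Big\},\qquad p|p''|=O(1).\tag{4}
$$

Also, $Kp\le200N$ for $t\le-1/2$, and $p(t)\ge2t$ for $0\le t\le3$.

Let $\theta(t)=K\int_{-1}^tp$, and choose $t_1\in[2,3]$ with $\theta(t_1)\in\mathbb Z$. The matrix

$$
G(t)=Np(t)S(\theta(t))\,\mathbf 1\{t\le t_1\}
$$

is smooth, and $G^{(j)}=O(K^j)$ for $j\le3$. On the box $\mathcal B=[-2,N+1]\times[-20,20]\times[-1/a,1/a]$, with coordinates $(t,x,y)$, define

$$
\begin{aligned}
\Phi_0&=t-N, &\Phi_1&=\psi(x)-p(t),\\
\Phi_2&=K\zeta_4(t)\,xy-G_{12}(t)/K,\qquad &\Phi_3&=K\zeta_4(t)\,y^2/2-G_{22}(t)/K,\\
\Phi_4&=ay, &\Phi_5&=\zeta_4(t)\,(x/\sqrt K-\varepsilon_0),\\
\Phi_6&=(1-\zeta_4(t))\,\zeta(x).
\end{aligned}
$$

Here $\Phi_0$ drives the clock and $\Phi_1$ creates the saddle. The features $\Phi_2,\Phi_3$ hold the cloud together, and $\Phi_4$ frees its mean from their effect. The target error enters through $\Phi_5$, and $\Phi_6$ records the side on which the cloud ends.

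Extend $\Phi$ to $\mathbb R^3$ by multiplying these formulas by cutoffs that equal one on $\mathcal B$ and have widths $1,1,1/a$. For $0\le\varepsilon_0\le1$, the map $\Phi$ is bounded by an absolute constant, and its derivatives of order $j\le3$ are $O(a^j)$. Choose an absolute $c_0\le1/2$ with $c_0\|\Phi\|\le1/2$, and set

$$
\varepsilon_0=\frac{\varepsilon}{2c_0},\qquad L=c_0\sqrt{\tau R},\qquad z=L\Big(t,\frac x{\sqrt K},\frac y{\sqrt K}\Big),\qquad\varphi(z)=c_0\Phi(t,x,y).
$$

Then $\|D^j\varphi\|=O((a\sqrt K/L)^j)=O(R^{-5j/28})$.

In the coordinates $(t,x,y)$, let $z_0=(-1,0,0)$ and $z^*=(N,x^*,0)$, where $x^*\in[6,10]$ solves $\psi(x^*)=p(4)$. Thus $\chi=\varphi(z^*)=0$. Let $u$ be the coordinate vector of $\Phi_5$.

We treat both parts of the theorem together by allowing $\varepsilon'=0$. Put

$$
\eta=\varepsilon_0-\varepsilon'/c_0,\qquad\sigma=\operatorname{sign}\eta .
$$

Then $|\eta|\ge\varepsilon_0$, with $\sigma=1$ in part (a) and $\sigma=-1$ in part (b).

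### C.3 The dynamics

A bar denotes an average over particles, and $\Delta$ now denotes a one-step increment. The scaled residual is $\rho=\overline\Phi+(\varepsilon'/c_0)u$. In the new coordinates, the query of particle $j$ is displaced by

$$
\nu_j=\frac{\beta_r}L\big(U_{j1},\sqrt KU_{j2},\sqrt KU_{j3}\big).
$$

Let $\mathcal E_1$ be the event that $|U_j^{(r)}|^2\le18K+12\log(r+1)$ for all $j$ and all $r\ge0$. A union bound gives $\Pr(\mathcal E_1^c)\le e^{-K}$. On $\mathcal E_1$, at all times,

$$
|\nu_j|\le\delta_0:=O(KR^{-1/2})=o(\delta).
$$

Write $p_r=p(\bar t_r)$, or simply $p$. Consider the conditions

$$
\begin{gathered}
\bar t\ge-1,\qquad\text{the cloud has diameter at most }\delta,\qquad|\bar y|\le R^{-4/9},\\
\psi(\bar x)\le2p,\qquad|\bar x|\ge3/2\ \text{ if }\bar t\ge2 .
\end{gathered}\tag{H}
$$

Let $r_*$ be the first step at which (H) fails or $\bar t\ge6$. We show that, with the required probability, (H) still holds at $r_*$. All pathwise statements about increments below are made on $\mathcal E_1$.

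**Step 1: residuals and clock.** For $r<r_*$,

$$
\begin{aligned}
\rho_1&=\psi(\bar x)-p+O(\delta), &\rho_5&=\zeta_4(\bar t)\,\bar x/\sqrt K+O(\delta),\\
K\rho_2&=-G_{12}(\bar t)+o(1/K),\qquad &K\rho_3&=-G_{22}(\bar t)+o(1/K).
\end{aligned}\tag{5}
$$

For the second line, $\overline{\zeta_4xy}$ and $\overline{\zeta_4y^2}$ are $O(|\bar y|+\delta^2)=o(K^{-3})$, and $G$ varies over the cloud by $O(K\delta)=o(1/K)$. In particular, $|\rho_1|\le2p$ and $|K\rho_2|+|K\rho_3|=O(p)$. These estimates use only (H), and not $\mathcal E_1$. Also, $\rho_6\in[0,1]$.

On $\mathcal E_1$, all queries before $r_*$ lie in $\mathcal B$. A particle with query $(t,x,y)$ moves according to

$$
\begin{aligned}
R\,\Delta t&=N-\bar t+\rho_1p'(t)+\frac{\rho_2G_{12}'(t)+\rho_3G_{22}'(t)}K\\
&\quad-\zeta_4'(t)\Big\{K\rho_2xy+\tfrac12K\rho_3y^2+\rho_5\Big(\frac x{\sqrt K}-\varepsilon_0\Big)-\rho_6\zeta(x)\Big\},\\
R\,\Delta x&=-K\big\{\rho_1\psi'(x)+\zeta_4(t)(K\rho_2y+\rho_5/\sqrt K)\big\},\\
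R\,\Delta y&=-K\big\{\zeta_4(t)(K\rho_2x+K\rho_3y)+a^2\bar y\big\}.
\end{aligned}\tag{6}
$$

The derivative $\partial_x\Phi_6$ vanishes at the queries by the last condition in (H).

The first equation gives $|R\,\Delta t-N|\le C_0$ for large $R$, where $C_0$ does not depend on $N$. Take $N\ge2C_0$. The clock then advances by between $N/(2R)$ and $2N/R$ per step. Hence $\bar t\ge-1$ persists, $r_*\le R$, and $p_r$ is nondecreasing. By (4),

$$
\frac{p_r}{p_{r+1}}\ge1-\frac{Kp_r}{50R}.\tag{7}
$$

**Step 2: the cloud stays together.** First suppose $\bar t\le t_1$. The velocity $R\,\Delta t$ then depends on the query only through $t$. By (4) and (5), it is $O(1)$-Lipschitz on the convex hull of the queries. Grönwall's inequality bounds the differences between clock coordinates by $O(\delta_0)$.

Let $v$ be the difference between two particles in the coordinates $(x,y)$, and put $\lambda=KNp/R$. The terms with $\rho_5$ and $\bar y$ in (6) are common to all particles and cancel. By (5) and the mean value theorem,

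$$
\Delta v=\lambda\{S(\theta(\bar t))+E\}(v+\nu),\qquad\|E\|\le5/N,\qquad|\nu|\le2\delta_0 .
$$

Meanwhile, $\theta(\bar t)$ increases by $\lambda(1+e')$, where $|e'|\le(C_0+1)/N$. For $V=v^\top P(\theta(\bar t))v$, Lemma C.1 gives

$$
\Delta V\le\lambda\big\{-|v|^2+C'(N^{-1}+\lambda)|v|^2+C'\delta_0|v|+C'\delta_0^2\big\},
$$

with $C'$ independent of $N$. Now fix $N\ge\max\{100,2C_0,4C'\}$. Since $\lambda=o(1)$, we obtain $\Delta V\le\lambda\{-cV+O(\delta_0^2)\}$ for some $c>0$. As $V$ starts at zero, $|v|=O(\delta_0)$.

Next suppose $\bar t>t_1$. Then $G(\bar t)=0$, so $K^2\rho_2$ and $K^2\rho_3$ are $o(1)$. Moreover, $\sqrt K\rho_5=O(1)$, and $\psi'(x)$ and $\zeta(x)$ are constant on the hull of the queries. The whole right-hand side of (6) is therefore $O(1)$-Lipschitz there. A second use of Grönwall's inequality shows that the diameter is $O(\delta_0)=o(\delta)$ up to and including step $r_*$.

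**Step 3: coarse control of the mean.** Averaging the last equation of (6) gives $\bar y_{r+1}=(1-Ka^2/R)\bar y_r+O(K/R)$. Hence $|\bar y|=O(a^{-2})=o(R^{-4/9})$ through step $r_*$.

Averaging the second equation, and using $K\delta=o(1/K)$, gives

$$
R\,\Delta\bar x=K\{p-\psi(\bar x)\}\psi'(\bar x)-\zeta_4(\bar t)^2\bar x+o(1/K).\tag{8}
$$

If $\psi(\bar x)\ge p$, one step increases $\psi(\bar x)$ by at most $o(1/(KR))$. Otherwise it increases it by at most $O(K/R)$. Since $p_r$ is nondecreasing and $r_*\le R$, we have $\psi(\bar x)\le p+o(1/K)<2p$ through step $r_*$.

Only the last condition in (H) remains to be checked. In particular, $\bar t_{r_*}\ge2$.

**Step 4: the mean follows the sign of $\eta$.** Let $r_1$ be the first step at which $r=r_*$, $\bar t>1$ or $|\bar x|>p/20$. Before $r_1$ we have $p\le3$ and $-\rho_1\in[0.9p,1.1p]$, and all queries lie where $\psi'(x)=x$ and $\zeta_4=1$. Averaging (6) therefore gives the exact equations

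$$
\begin{aligned}
R\,\Delta\bar x&=-K\{\rho_1(\bar x+\bar\nu_x)+K\rho_2(\bar y+\bar\nu_y)\}-\bar x+\sqrt K\eta,\\
R\,\Delta\bar y&=-K\{K\rho_2(\bar x+\bar\nu_x)+K\rho_3(\bar y+\bar\nu_y)+a^2\bar y\}.
\end{aligned}
$$

The current noise enters only through its average $\bar\nu$, which satisfies $\mathbb E|\bar\nu|^2=O(K\beta_r^2/(RM))$.

Set $\xi_r=\sigma\bar x_r/p_{r-1}$, with $p_{-1}=p_0$. By (5), (7) and $Kp\ge40N$, there is a constant $C_1$ such that, for $r<r_1$,

$$
\begin{aligned}
\xi_{r+1}&\ge(1+g_r)\xi_r+\frac{\sqrt K\varepsilon_0}{Rp_r}+m_r-\frac{C_1K}R|\bar y_r|,\\
|\bar y_{r+1}|&\le\Big(1-\frac{Ka^2}{2R}\Big)|\bar y_r|+\frac{C_1Kp_r}R\big(|\xi_r|+|\bar\nu_r|\big).
\end{aligned}\tag{9}
$$

Here $g_r\in[Kp_r/(2R),\,2Kp_r/R]$ and $m_r=-\sigma K(\rho_1\bar\nu_x+K\rho_2\bar\nu_y)/(Rp_r)$. Define, on the whole probability space,

$$
B_r=\sum_{l<r\wedge r_1}\Big(m_l-\frac{6C_1^2K}{Ra^2}|\bar\nu_l|\Big).
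$$

The terms $m_l\mathbf 1_{l<r_1}$ are martingale differences with variance $O(K^3\beta_l^2/(R^3M))$. The subtracted terms have mean $O(K^{3/2}\beta_l/(R^2\sqrt M))$. Since $\alpha<1/2$, Doob's inequality gives

$$
\mathbb E\max_{r\le R}|B_r|=O(K^{3/2}\varepsilon_*).
$$

Let $b=c_1K^{3/2}\varepsilon_0$, where $c_1>0$ is a small constant, and let $\mathcal E_2=\{\max_{r\le R}|B_r|\le b\}$. Then $\Pr(\mathcal E_2^c)=O(\varepsilon_*/\varepsilon)$. The hypotheses on $\varepsilon$ and $M$ give $b=o(1)$ and $\log(1/b)=o(K)$.

From now on, work on $\mathcal E_1\cap\mathcal E_2$. Put $H_r=\xi_r-2C_1|\bar y_r|/a^2-B_r$, so that $H_0=0$ and $\xi_r\ge H_r-b$. Combining the two lines of (9) cancels the terms in $|\bar y_r|$ and gives

$$
H_{r+1}-H_r\ge g_r\xi_r-\frac{2C_1^2Kp_r}{Ra^2}|\xi_r|+\frac{\sqrt K\varepsilon_0}{Rp_r}
\ge g_r'(H_r-b)+\frac{\sqrt K\varepsilon_0}{Rp_r},\tag{10}
$$

for some $g_r'\in[Kp_r/(4R),\,4Kp_r/R]$. We apply (10) in two phases, for as long as $r<r_1$.

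- While $\bar t\le-1/2$, we have $Kp\le200N$. For small $c_1$, the quantity $H$ stays nonnegative and gains at least $K^{3/2}\varepsilon_0/(400NR)$ per step. Completing this phase takes at least $R/(4N)$ steps. After decreasing $c_1$ if necessary, $H\ge2b$ at its end.
- Afterwards, $H_{r+1}\ge(1+g_r'/2)H_r$. Crossing $1/2\le\bar t\le1$ takes at least $R/(5N)$ steps with $p\ge1$, and so multiplies $H$ by at least $e^{cK}$ for some $c>0$.

If $\bar t_{r_1}>1$, then $\xi_{r_1}\ge be^{cK}\to\infty$. This is impossible, because the definition of $r_1$ and (8) give $|\xi_{r_1}|\le1$. Hence $\bar t_{r_1}\le1$. By Step 3, $r_1<r_*$, so $|\bar x_{r_1}|>p_{r_1}/20$. Finally, $\xi_{r_1}\ge-b=-o(1)$ determines the sign:

$$
\sigma\bar x_{r_1}>p_{r_1}/20 .
$$

**Step 5: the sign persists.** Suppose $p/20\le\sigma\bar x\le p/2$. Then $\psi(\bar x)\le p/2$ and $|\psi'(\bar x)|\ge|\bar x|/9$. Equations (7) and (8) give

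$$
R\,\Delta\log\frac{|\bar x|}p\ge Kp\Big(\frac1{18}-\frac1{50}-o(1)\Big)-1\ge\frac{Kp}{50}.
$$

In every step, $\bar x/p$ changes by $O(K^2/R)=o(1)$. The ratio $\sigma\bar x/p$ therefore increases until it exceeds $1/2$, and then stays above $0.4$ through step $r_*$.

Crossing $1\le\bar t\le3/2$ takes at least $R/(5N)$ steps with $p\ge2$, so the ratio exceeds $1/2$ before $\bar t$ reaches $2$. For $\bar t\ge2$ we have $p\ge4$, and hence $\sigma\bar x\ge1.6$. All of (H) thus holds at $r_*$, which forces $\bar t_{r_*}\ge6$.

**Step 6: the final phase.** On the part of $\mathcal B$ where $t\ge5$ and $\sigma x\ge1$, the features are affine:

$$
\Phi=\big(t-N,\ \sigma x-x^*,\ 0,\ 0,\ ay,\ 0,\ \mathbf 1\{\sigma=-1\}\big).
$$

While the particles and queries lie in this region, the cloud moves by translation. Each step multiplies $\bar t-N$, $\sigma\bar x-x^*$ and $\bar y$ by $1-1/R$, $1-K/R$ and $1-Ka^2/R$, respectively. These factors lie in $(0,1)$, so by induction the particles and queries remain in the region for all $r\ge r_*$.

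If $\sigma=1$, the error for $r\ge R$ is at most $\frac12(1-1/R)^{r-R}\le2e^{-r/R}$. If $\sigma=-1$, the last feature keeps the error at least $c_0$. The exceptional probability is at most $e^{-K}+O(\varepsilon_*/\varepsilon)$. This is $O(\varepsilon_*/\varepsilon)$, because $\log(1/\varepsilon_*)=o(K)$.

**Step 7: a characteristic kernel.** Replace $\varphi$ by $(\varphi,\gamma\varphi_{\rm RBF})$ and $u$ by $(u,0)$. The new kernel is characteristic for every $\gamma>0$. The original update map is globally Lipschitz in the particles, uniformly in the noise and in $\varepsilon'$, and the replacement changes it uniformly by $O(\gamma^2)$. On a finite horizon, the trajectories and errors therefore converge uniformly to the original ones as $\gamma\to0$. ∎

## Appendix D: Remaining Proofs

**Proof of Proposition 4.2.** (a) Let $Q_\vartheta=(1-\vartheta)\delta_\ell+\vartheta\delta_{-\ell}$ and $F_\vartheta=\int k(\cdot,z)\,Q_\vartheta(dz)$. Take $Q^\pi=Q_\vartheta$ with $\vartheta=1/100$. Coincident particles stay together and follow the increasing map $z\mapsto z+\tau F_\vartheta'(z)$. Its fixed points solve

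$$
z=\ell\tanh\Big(\ell z+\tfrac12\log\tfrac{1-\vartheta}\vartheta\Big).
$$

For large fixed $\ell$ there are exactly three. The middle one, $z_\circ$, is close to $0$ and satisfies $F_\vartheta''(z_\circ)>0$. The largest is within $10^{-3}$ of $\ell$.

Start at $z_\circ+\gamma$, with $\gamma>0$ small. After $O(\log(1/\gamma))$ steps, the oracle stays within $2\cdot10^{-3}$ of $\ell$. Its error is then at most $\sqrt2\vartheta+2\cdot10^{-3}<1/50$.

Since $\partial_\vartheta F_\vartheta'<0$ on $(-\ell,\ell)$, replacing $\vartheta$ by $\vartheta+C\gamma$ for a large constant $C$ makes the first step negative. By monotonicity, the perturbed iterates never increase. Their squared error is at least $1-2F_\vartheta(z)\ge1-2\vartheta-2k(1,\ell)\ge1/4$. Take $\gamma=e^{-2cR}$ with $c$ small.

(b) Let $\beta=\beta_{R-1}$, $b=\beta/10$ and

$$
\varphi(z)=c_0\int_0^z(b^2-v^2)\,\zeta(v^2-1)\,dv .
$$

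A small absolute $c_0$ gives the stated bounds on $\varphi$. Take $Q^\pi=\delta_0$ and start at $0$, so that the oracle never moves. For the target $\varepsilon$, put $\rho_r=\varphi(Z^{(r)})-\varepsilon$.

Suppose that $|Z^{(r)}|\le b/2$ for all $r\le R$. By the mean value theorem,

$$
\rho_{r+1}=\rho_r\{1-\tau\varphi'(z_r')\varphi'(W^{(r)})\},\qquad\varphi'(z_r')\in[\tfrac34c_0b^2,\,c_0b^2].
$$

The multiplier is always at least $1-\tau c_0^2b^4$. When $1\le|U^{(r)}|\le3/2$, we have $\varphi'(W^{(r)})\le-2c_0\beta^2/3$, so the multiplier is at least $1+\tau c_0^2b^2\beta^2/2$. With probability tending to one, this happens in at least $R/6$ steps. Then

$$
\log\frac{|\rho_R|}\varepsilon\ge\tau c_0^2\beta^4R\Big(\frac1{2400}-\frac1{5000}\Big)\ge2cR^{1-4\alpha}.
$$

For $\varepsilon=\exp(-cR^{1-4\alpha})$, this contradicts the boundedness of $\rho_R$. The particle must therefore leave $[-b/2,b/2]$. The step on which it leaves has length at most $\tau(b^3+\varepsilon)\le b/2$, so its error at that moment is at least $3c_0b^3/8$. ∎

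**Proof of Corollary 5.1.** (a) Condition on the data and the initial particles, and apply Theorem 3.3 to $\chi$ and $\widehat h$. The budget condition gives $\|\widehat h-\chi\|/\varepsilon_*=o_p(1)$, so $\Pr(\mathcal G^c)\to0$.

By Markov's inequality, the MMD between the coupled clouds at step $I_n$ is $O_p(n^{-s})$. At step $R_n$ it is $O_p(\sqrt{R_n}\,n^{-s})$, because $\operatorname{MMD}_k\le\kappa W_2$. The triangle inequality completes the argument.

(b) Choose $\ell_n\to\infty$ so slowly that $R=\lfloor R_n/\ell_n\rfloor$ tends to infinity and

$$
\ell_n=o(R^{1/14}),\qquad\log M_n\le R^{1/8},\qquad\varepsilon_*(M_n,R)=o(n^{-s}).
$$

Apply Theorem 4.1 with $\varepsilon=\min\{n^{-s},R^{-1/2}\}/4$, so that $\varepsilon_*/\varepsilon\to0$. Use its characteristic version on the horizon $R_n$, with additive changes at most $1/(nR_n)$. By Lemma 3.2(a), these kernels are admissible.

Let $A\sim\operatorname{Bernoulli}(1/2)$, with no covariates. Set $Z=z^*$ if $A=1$ and $Z=z_0$ otherwise, and let $\pi=\delta_1$. The true nuisances are $w_0=2A$ and $m_0(A)=\varphi(Z)$. Put

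$$
\widehat w=(1-r_w)w_0,\qquad\widehat m=m_0-r_mu,\qquad r_w=n^{-s/2},\qquad r_m=2\varepsilon/r_w\le n^{-s/2}.
$$

Substitution into (1) gives

$$
\widehat h=\chi-r_m\Big\{1-(1-r_w)\frac2n\sum_iA_i\Big\}u=\chi-2\varepsilon\{1+o_p(1)\}u .
$$

With probability tending to one, this target lies in the range of Theorem 4.1(b), which gives the constant error. Theorem 4.1(a) bounds the oracle error on the stated range of iterations by $O_p(e^{-\ell_n/2}+1/n)$.

(c) Take $\ell_n=2\log n$. Since $1/(1-2\alpha)>9$, we have $\log M_n\le R^{1/8}$ for large $n$. Also, $\varepsilon_*(M_n,R)=o(n^{-s})$. Admissibility now follows from Lemma 3.2(a) and $\alpha>1/4$, so the condition $\ell_n=o(R^{1/14})$ is not needed. The proof of (b) applies and gives oracle error $O_p(1/n)$. ∎
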